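\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MG}{\mathcal{M}_G}
\newcommand{\Ds}{\mathcal{D}_\sigma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp R\'enyi Differential Privacy at All Orders\\ in Statistics-Based Synthetic Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A basic generator of synthetic data fits a normal distribution to $n$ records in $[-1,1]^d$, draws a sample, and clips it to $[-1,1]^d$. Miura et al.\ proved that, on datasets whose covariance eigenvalues are at least $\sigma$, this generator satisfies R\'enyi differential privacy without added noise. Their theorem requires the order $\alpha$ to be below roughly $n/\tau$, where $\tau=4d/\sigma$.
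We remove all restrictions on $\alpha$ and $n$. In particular, the unmodified generator satisfies \emph{pure} differential privacy, with $\ep\approx\tau^2/(2(n+\tau))$ per output record.
Wherever the earlier bounds apply, ours is strictly smaller, and under the bounded neighboring condition it is smaller by a factor of more than four. For example, with 10 million input and output records, $(4,2.307)$-R\'enyi differential privacy improves to $(4,0.577)$.
We also prove lower bounds. As $\sigma\to0$ and $n\to\infty$, they match our bound including the leading constant, in any dimension and for all $2\le\alpha\le\infty$ away from one critical order, at which the privacy loss has a phase transition.
\end{abstract}

\section{Introduction}

An organization that cannot share personal records may share synthetic ones, sampled from a model fitted to the originals. The usual way to give such a release a formal guarantee is to perturb the fitted parameters so that they satisfy differential privacy, which costs accuracy. When the parameters are never published, however, the sampling step already hides something about them, and one would like to know how much.

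Miura, Shibahara, Kii, Ichikawa, Yamamoto and Chida~\cite{miura} studied this question for the mechanism $\MG$ that samples from the normal distribution with the empirical mean and covariance, and clips the sample to the data domain $[-1,1]^d$. For datasets of size $n$ with covariance eigenvalues at least $\sigma$, they proved explicit bounds on its R\'enyi differential privacy (RDP). Three questions remain after their work. First, with $\tau=4d/\sigma$, their theorem needs roughly $\alpha<n/\tau$, so it says nothing about high orders and nothing at all when $n\le\tau$. Second, their bound for replacing a record is about four times their bound for adding one, and it holds on about half the range of orders. Third, no lower bound is given.

The restriction on $\alpha$ also appears in later analyses of Gaussian sampling~\cite{lev,maciazek}. It is unavoidable for normal distributions, because their R\'enyi divergence becomes infinite at a finite order when one has a larger variance than the other. To pass this order, one has to use the clipping step, which \cite{miura} treats only as post-processing.

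We address all three questions for the same mechanism and the same class of datasets.
\begin{itemize}
\item We give an explicit RDP bound for every $n$ and every order $\alpha\in(1,\infty]$, under both neighboring conditions (Theorem~\ref{thm:main}). The case $\alpha=\infty$ is pure differential privacy.
\item We prove matching asymptotic lower bounds for the clipped output (Theorem~\ref{thm:lower}). For small $\sigma$ and $n\gg\tau$, the true loss is about $\alpha\tau^2/(4n^2)$ when $\alpha\ll n/\tau$, and about $\frac{\tau}{2}(\frac{\tau}{n}-\frac1\alpha)$ beyond the critical order $n/\tau$. In particular, replacing a record costs asymptotically the same as adding one.
\item We show that our bound is strictly smaller than those of \cite{miura} for all parameters that they allow, by a factor of more than four in the case of replacement (Corollary~\ref{cor:compare}).
\end{itemize}

\section{Preliminaries}

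This section fixes the notation, the privacy notions and the mechanism.

\subsection{Notations}

We write $|A|$ for the determinant of a matrix, $\|A\|_F$ for its Frobenius norm, and $A\preceq B$ when $B-A$ is positive semi-definite. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $u_+:=\max\{u,0\}$. A dataset $D$ is a finite list of records in $[-1,1]^d$, and $\E_DF$ is the average of a function $F$ over its records. Its mean vector and covariance matrix are
\[
\mu_D:=\E_D\,x,\qquad \Sigma_D:=\E_D\,(x-\mu_D)(x-\mu_D)^\top .
\]
If $D'$ has $N$ records and is obtained by adding $x$ to $D$, then
\begin{equation}\label{eq:update}
\mu_{D'}=\mu_D+\frac{x-\mu_D}{N},\quad
\Sigma_{D'}=\frac{N-1}{N}\Big(\Sigma_D+\frac{(x-\mu_D)(x-\mu_D)^\top}{N}\Big).
\end{equation}

\subsection{Differential Privacy}

\begin{definition}[Neighboring datasets]
Under the {\bf unbounded condition}, neighbors have sizes $n$ and $n+1$, and the larger is the smaller with one record added. Under the {\bf bounded condition}, both have size $n$ and they differ in one record. We denote the larger size by $N$, so $N=n+1$ in the first case and $N=n$ in the second.
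\end{definition}

\begin{definition}[R\'enyi differential privacy~\cite{mironov}]
For distributions $P\ll Q$ with likelihood ratio $\ell=dP/dQ$, put
\[
D_\alpha(P\|Q):=\frac{\log\E_Q\,\ell^\alpha}{\alpha-1}\quad(1<\alpha<\infty),\qquad
D_\infty(P\|Q):=\operatorname{ess\,sup}\log\ell .
\]
A mechanism $\mathcal M$ is {\bf $(\alpha,\ep)$-RDP} on a class of datasets if $D_\alpha(\mathcal M(D_1)\|\mathcal M(D_2))\le\ep$ for every ordered pair of neighbors in the class.
\end{definition}

Thus $(\infty,\ep)$-RDP is pure $\ep$-differential privacy ($\ep$-DP). R\'enyi divergence does not increase under post-processing, and it is additive over independent products~\cite{erven}. Also, $(\alpha,\ep)$-RDP implies $(\ep+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for $0<\delta<1$~\cite{mironov}.

\subsection{Synthetic Data Generation with Mean Vector and Covariance Matrix}

On input $D$, the mechanism $\MG$ of \cite{miura} draws $Z\sim\mathcal N(\mu_D,\Sigma_D)$ and clips each coordinate to the data range. Its output $Y$ is given by
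\[
Y_j:=\max\{-1,\min\{1,Z_j\}\},\qquad j=1,\dots,d .
\]
The mechanism $\MG^m$ releases $m$ independent outputs. By additivity its divergences are exactly $m$ times those of $\MG$, so all upper and lower bounds below transfer to it.

\section{Main Theorem}

As in \cite{miura}, we fix $\sigma>0$, and every privacy statement concerns the class
\[
\Ds:=\{D\mid \Sigma_D\succeq\sigma I\}.
\]
This class is empty unless $\sigma\le1$, which we assume. We set
\[
\tau:=\frac{4d}{\sigma}\ \ (\ge 4d),\qquad t:=\frac{\tau-1}{N},\qquad \beta:=\alpha-1 .
\]
For $0\le s<1/\beta$, the order-$\alpha$ divergence of $\mathcal N(0,1+s)$ from $\mathcal N(0,1)$ is
\begin{equation}\label{eq:G}
G_\alpha(s):=-\frac{\log(1+s)}{2}-\frac{\log(1-\beta s)}{2\beta}
=\frac\alpha2\int_0^s\frac{u\,du}{(1+u)(1-\beta u)} .
\end{equation}
Let $c_\alpha:=1$ under the unbounded condition and $c_\alpha:=\min\{2,\,1+(2-\alpha)_+t\}$ under the bounded condition. For $\alpha\ge2$ we have $c_\alpha=1$ in both cases. Define
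\begin{align}
\gamma_\alpha&:=c_\alpha G_\alpha(t)+\frac{\alpha\tau}{2N^2(1-\beta t)}\qquad(1<\alpha<1+1/t),\label{eq:gamma}\\
\ep_\infty&:=\frac{\tau t}{2(1+t)}+\frac{3d}{2}\log(1+t).\label{eq:pure}
\end{align}

\begin{theorem}\label{thm:main}
Under either neighboring condition and for every $n$, the mechanism $\MG$ is $\ep_\infty$-DP on $\Ds$. For every $1<\alpha<\infty$, it is $(\alpha,\ep_\alpha)$-RDP on $\Ds$, where
\[
\ep_\alpha:=\inf_{\substack{1<\alpha'\le\alpha\\ \alpha'<1+1/t}}
\frac{(\alpha'-1)\gamma_{\alpha'}+(\alpha-\alpha')\ep_\infty}{\alpha-1}.
\]
In particular, $\ep_\alpha\le\ep_\infty$ always, and $\ep_\alpha\le\gamma_\alpha$ when $\beta t<1$.
\end{theorem}

Next we compare this bound with the true loss. Let $\ep^*_\alpha$ be the smallest $\ep$ for which $\MG$ is $(\alpha,\ep)$-RDP on $\Ds$, for the given $N$ and neighboring condition.

\begin{theorem}\label{thm:lower}
Under either neighboring condition, consider any sequence of parameters $(d,\sigma,N,\alpha)$ with $N\ge d+2$ and $\alpha\in(1,\infty]$ bounded away from $1$, such that
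\[
\sigma\to0,\qquad N\to\infty,\qquad \beta t\to a\in[0,\infty].
\]
\begin{enumerate}
\item[{\rm(i)}] If $a<1$, then $(1-o(1))\,G_\alpha(t)\le\ep^*_\alpha\le\ep_\alpha\le(c_\alpha+o(1))\,G_\alpha(t)$.
\item[{\rm(ii)}] If $a>1$, then both $\ep^*_\alpha$ and $\ep_\alpha$ are
\[
(1+o(1))\Big(1-\frac1a\Big)\frac{\tau^2}{2(N+\tau)} .
\]
Without clipping, the loss in this case is eventually infinite.
\end{enumerate}
\end{theorem}

Hence $\ep_\alpha/\ep^*_\alpha\to1$ whenever $a\ne1$, with one possible exception. Under the bounded condition with $a<1$, $\alpha<2$ and $t\not\to0$, we determine $\ep_\alpha^*$ only within the factor $c_\alpha\le2$. We make no claim of sharpness at $a=1$.

Finally, we recall the earlier bounds. Put $\theta_n:=(\tau(n+1)-n)/n^2$. Under the unbounded condition, the main theorem of \cite{miura} requires $\alpha\theta_n<1$. Its bound $e(\alpha,n)$ is the maximum of two expressions, the second of which is
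\begin{equation}\label{eq:old}
\frac{\alpha\tau/2}{n(n+\alpha)-\alpha(n+1)\tau}+dB
-\frac1{2\beta}\log\min\Bigg\{1,\frac{1-\frac{\alpha(n+1)\tau}{n(n+\alpha)}}{(1-\frac\tau n)^\alpha}\Bigg\},
\end{equation}
where $B:=\frac1{2\beta}\big(\alpha\log(1+\frac1n)-\log(1+\frac\alpha n)\big)\ge0$. Under the bounded condition, the bound of \cite{miura} is
\begin{equation}\label{eq:oldb}
e_{\rm b}(\alpha,n):=\inf_p\Big\{\frac{\alpha-1/p}{\alpha-1}\,e(p\alpha,n)+e\Big(\frac{p\alpha-1}{p-1},n+1\Big)\Big\},
\end{equation}
taken over those $p>1$ for which both orders are below $1/\theta_n$.

\begin{corollary}\label{cor:compare}
Whenever the respective bound of {\rm\cite{miura}} is defined, $\ep_\alpha<e(\alpha,n)$ under the unbounded condition, and $\ep_\alpha<\frac14e_{\rm b}(\alpha,n)$ under the bounded condition.
\end{corollary}

\begin{proof}
For $0\le\theta<1/\alpha$, set
\[
F_\alpha(\theta):=\frac1{2\beta}\log\frac{(1-\theta)^\alpha}{1-\alpha\theta}
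=\frac\alpha2\int_0^\theta\frac{u\,du}{(1-u)(1-\alpha u)} .
\]
We have $n(n+\alpha)-\alpha(n+1)\tau=n^2(1-\alpha\theta_n)$ and $(1+\frac1n)(1-\frac\tau n)=1-\theta_n$. So the last term of (\ref{eq:old}), with its sign, is at least $F_\alpha(\theta_n)-B$, and
\begin{equation}\label{eq:oldlow}
e(\alpha,n)\ge F_\alpha(\theta_n)+\frac{\alpha\tau}{2n^2(1-\alpha\theta_n)} .
\end{equation}
Under both conditions $t\le(\tau-1)/n<\theta_n<1/\alpha$. For $0\le u\le t$ we have $\frac1{1-u}-\frac{1+t}{1+u}\ge2u-t$. Therefore
\[
F_\alpha(t)-(1+t)G_\alpha(t)\ge\frac\alpha2\int_0^t\frac{u}{1-\beta u}\,(2u-t)\,du>0,
\]
because $u/(1-\beta u)$ is increasing and $2u-t$ is odd about $t/2$. Since $c_\alpha\le1+t$,
\[
K:=F_\alpha(t)+\frac{\alpha\tau}{2N^2(1-\beta t)}>\gamma_\alpha\ge\ep_\alpha .
\]
By (\ref{eq:oldlow}), $e(\alpha,n)\ge K$, which settles the unbounded case.

In the bounded case $N=n$. From $\theta_n<1$ we get $n>\tau$, and hence $\theta_{n+1}=\frac{\tau-1}{n+1}+\frac{\tau}{(n+1)^2}\ge t$. Also $(n+1)^2(1-\alpha t)\le n^2(1-\beta t)$, since $2n+1\le n(\tau-1)=n^2t$. The right side of (\ref{eq:oldlow}) divided by $\alpha$ increases with $\alpha$. It follows that $e(\alpha',n')\ge\alpha'K/\alpha$ for $n'\in\{n,n+1\}$ and every admissible $\alpha'\ge\alpha$. Both orders in (\ref{eq:oldb}) exceed $\alpha$, and
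\[
\frac{\alpha-1/p}{\alpha-1}\,p\alpha+\frac{p\alpha-1}{p-1}
=\frac{\big(\alpha(p-1)+(\alpha-1)\big)^2}{(\alpha-1)(p-1)}\ge4\alpha .
\]
Thus $e_{\rm b}(\alpha,n)\ge4K>4\ep_\alpha$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For low orders we start, as \cite{miura} does, from the following formula.

\begin{proposition}[Gil et al.~\cite{gil}]\label{prop:gil}
If $\Sigma_1$, $\Sigma_2$ and $\Sigma_\alpha:=\alpha\Sigma_2-\beta\Sigma_1$ are positive-definite, then $D_\alpha(\mathcal N(\mu_1,\Sigma_1)\|\mathcal N(\mu_2,\Sigma_2))$ equals
\[
\frac\alpha2(\mu_1-\mu_2)^\top\Sigma_\alpha^{-1}(\mu_1-\mu_2)
-\frac1{2\beta}\log\frac{|\Sigma_\alpha|}{|\Sigma_1|^{1-\alpha}|\Sigma_2|^\alpha}.
\]
\end{proposition}

Fix neighbors $D_1,D_2\in\Ds$. Write $\E_i,\mu_i,\Sigma_i$ for their averages, means and covariances, and put
\[
q_i(z):=(z-\mu_i)^\top\Sigma_i^{-1}(z-\mu_i).
\]
The proof has four steps. We first compare $q_1$ and $q_2$ on all of $\R^d$ (Lemma~\ref{lem:forms}). This bounds the likelihood ratio of the clipped outputs (Lemma~\ref{lem:pure}). We then control the eigenvalues of $\Sigma_2^{-1}\Sigma_1$ (Lemma~\ref{lem:eigen}) and deduce the bound at low orders (Lemma~\ref{lem:gauss}). The theorem follows by interpolation.

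\begin{lemma}[Comparison of quadratic forms]\label{lem:forms}
Every coordinate of $\mu_i$ has absolute value at most $1-\sigma/2$, and $q_i\le\tau-2d$ on $[-1,1]^d$. Moreover, $\|\mu_1-\mu_2\|^2\le4d/N^2$, and
\begin{equation}\label{eq:forms}
\Sigma_1\preceq(1+t)\Sigma_2,\qquad 1+q_2(z)\le(1+t)(1+q_1(z))\quad(z\in\R^d).
\end{equation}
The same holds with the indices exchanged.
\end{lemma}

\begin{proof}
We have $\sigma\le(\Sigma_i)_{jj}\le1-\mu_{ij}^2$, so $|\mu_{ij}|\le\sqrt{1-\sigma}\le1-\sigma/2$. For $x\in[-1,1]^d$ this gives $(x_j-\mu_{ij})^2\le1+2|\mu_{ij}|+\mu_{ij}^2\le4-2\sigma$. Hence $q_i(x)\le d(4-2\sigma)/\sigma=\tau-2d$.

Under either neighboring condition, every function $F\ge0$ on the cube satisfies
\begin{equation}\label{eq:tv}
|\E_1F-\E_2F|\le\frac1N\sup_{[-1,1]^d}F .
\end{equation}
Taking $F(x)=1+x_j$ for each $j$ gives the bound on $\mu_1-\mu_2$.

An affine function $f(z)=b+w^\top(z-\mu_i)$ has $\E_if^2=b^2+w^\top\Sigma_iw$. By the Cauchy--Schwarz inequality and its equality case,
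\begin{equation}\label{eq:var}
1+q_i(z)=\max_{f\ne0\ \text{affine}}\frac{f(z)^2}{\E_if^2}.
\end{equation}
In particular, $f^2\le(\tau-1)\E_2f^2$ on the cube. By (\ref{eq:tv}), $\E_1f^2\le(1+t)\E_2f^2$ for every affine $f$. Inserting this in (\ref{eq:var}) gives the second inequality of (\ref{eq:forms}). For the first, take $f(z)=w^\top(z-\mu_2)$ and note that $w^\top\Sigma_1w\le\E_1f^2$. \qed
\end{proof}

The ratio of the two normal densities is in general unbounded. Clipping merges a whole cone of samples into one output, and the next lemma compares the masses of this cone by contracting it toward its apex.

\begin{lemma}[Likelihood ratio after clipping]\label{lem:pure}
$D_\infty(\MG(D_1)\|\MG(D_2))\le\ep_\infty$.
\end{lemma}

\begin{proof}
Let $y\in[-1,1]^d$, $J:=\{j\mid |y_j|=1\}$ and $k:=\#J$. The points that are clipped to $y$ form the $k$-dimensional cone
\[
C_y:=\{z\in\R^d\mid z_j=y_j\ (j\notin J),\ \ y_jz_j\ge1\ (j\in J)\}
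\]
with apex $y$. Partition the cube into its relatively open faces, and give each face its Lebesgue measure (unit mass for a vertex). With respect to this measure, $\MG(D_i)$ has the positive density
\[
p_i(y)=(2\pi)^{-d/2}|\Sigma_i|^{-1/2}\int_{C_y}e^{-q_i(z)/2}\,dz .
\]
The integral is $k$-dimensional, and for $k=0$ it means evaluation at $y$.

Put $\lambda:=1/(1+t)$. The map $T(z):=(1-\lambda)y+\lambda z$ is a bijection of $C_y$ with Jacobian $\lambda^k$. By convexity of $q_2$ and Lemma~\ref{lem:forms},
\[
1+q_2(T(z))\le(1-\lambda)(1+q_2(y))+\lambda(1+q_2(z))\le(1-\lambda)\tau+1+q_1(z).
\]
Therefore
\[
\int_{C_y}e^{-q_2(z)/2}dz=\lambda^k\int_{C_y}e^{-q_2(T(z))/2}dz
\ge\lambda^de^{-(1-\lambda)\tau/2}\int_{C_y}e^{-q_1(z)/2}dz .
\]
Lemma~\ref{lem:forms} also gives $|\Sigma_2|\le(1+t)^d|\Sigma_1|$. Hence
\[
\frac{p_1(y)}{p_2(y)}\le(1+t)^{3d/2}e^{(1-\lambda)\tau/2}=e^{\ep_\infty}
\]
for every $y$. \qed
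\end{proof}

Let $r_1,\dots,r_d>0$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$, and put $s_j:=\max\{r_j,1/r_j\}-1$. Exchanging $D_1$ and $D_2$ does not change the numbers $s_j$.

\begin{lemma}[Relative eigenvalues]\label{lem:eigen}
Under the unbounded condition, $\sum_js_j\le t$. Under the bounded condition, at most two of the $s_j$ are non-zero, and $\sum_js_j^2\le t^2$.
\end{lemma}

\begin{proof}
In the unbounded case we may assume that $D_1$ is $D_2$ with a record $x$ added. By (\ref{eq:update}), $d-1$ of the eigenvalues equal $n/N$, and for these $s_j=1/n\le2/N$. The remaining eigenvalue is $\frac nN(1+q_2(x)/N)$. It lies between $n/N$ and $1+(\tau-2d)/N$, and $\tau-2d\ge2$, so its $s_j$ is at most $(\tau-2d)/N$. The sum is at most $(\tau-2)/N\le t$.

In the bounded case, let $x\in D_1$ and $x'\in D_2$ be the differing records, and put $\bar\mu:=(\mu_1+\mu_2)/2$. The second moment of $D_i$ about $\bar\mu$ is $\Sigma_i+\frac14(\mu_1-\mu_2)(\mu_1-\mu_2)^\top$. Subtracting,
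\[
\Delta:=\Sigma_1-\Sigma_2=\frac1N\big((x-\bar\mu)(x-\bar\mu)^\top-(x'-\bar\mu)(x'-\bar\mu)^\top\big).
\]
Fix indices $j,k$, possibly equal, with $b:=|\bar\mu_j|\ge b':=|\bar\mu_k|$. Up to an overall sign, the function $(u-\bar\mu_j)(u'-\bar\mu_k)$ on $[-1,1]^2$ has maximum $(1+b)(1+b')$ and minimum $-(1+b)(1-b')$. Its range therefore has length $2(1+b)\le4-\sigma$. So every entry of $\Delta$ is at most $(4-\sigma)/N$ in absolute value, and
\[
\|\Delta\|_F\le\frac{d(4-\sigma)}{N}=\frac{\sigma(\tau-d)}N\le\sigma t .
\]
The matrix $\Delta$ has at most one positive eigenvalue $\lambda_+$ and at most one negative eigenvalue $-\lambda_-$, where we set $\lambda_\pm=0$ if the eigenvalue is absent. By Sylvester's law of inertia, at most one $r_j$ exceeds $1$ and at most one is below $1$. Since $\Sigma_1\preceq\Sigma_2+\lambda_+I\preceq(1+\lambda_+/\sigma)\Sigma_2$, the former has $s_j\le\lambda_+/\sigma$. Symmetrically, the latter has $s_j\le\lambda_-/\sigma$. Thus $\sum_js_j^2\le\|\Delta\|_F^2/\sigma^2\le t^2$. \qed
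\end{proof}

\begin{lemma}[Divergence at low orders]\label{lem:gauss}
If $\beta t<1$, then
\[
D_\alpha(\mathcal N(\mu_1,\Sigma_1)\|\mathcal N(\mu_2,\Sigma_2))\le\gamma_\alpha .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forms}, $\Sigma_\alpha\succeq(1-\beta t)\Sigma_2\succeq(1-\beta t)\sigma I$. So Proposition~\ref{prop:gil} applies, and its first term is at most $\alpha\tau/(2N^2(1-\beta t))$. The remaining term is $\sum_jg(r_j)$, where $g(r):=-\frac12\log r-\frac1{2\beta}\log(\alpha-\beta r)$. For $0\le s\le t$,
\[
g(1+s)=G_\alpha(s),\qquad
g\Big(\frac1{1+s}\Big)=\frac\alpha2\int_0^s\frac{u\,du}{(1+u)(1+\alpha u)}\le G_\alpha(s).
\]
It thus suffices to prove $\sum_jG_\alpha(s_j)\le c_\alpha G_\alpha(t)$.

By (\ref{eq:G}), $G_\alpha$ is increasing and convex with $G_\alpha(0)=0$, so it is superadditive. Lemma~\ref{lem:eigen} then bounds the sum by $G_\alpha(t)$ in the unbounded case and by $2G_\alpha(t)$ in the bounded case.

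For the other estimate in the bounded case, put $\phi(u):=(1+u)(1-\beta u)=1+(2-\alpha)u-\beta u^2$. Then
\[
G_\alpha(s)=\frac{\alpha s^2}2\int_0^1\frac{w\,dw}{\phi(sw)} .
\]
For $0\le s\le t$ and $0\le w\le1$, concavity of $\phi$ gives
\[
\phi(sw)\ge\min\{1,\phi(tw)\}\ge\frac{\phi(tw)}{1+(2-\alpha)_+t}.
\]
Hence $G_\alpha(s)\le(1+(2-\alpha)_+t)\,(s/t)^2\,G_\alpha(t)$. Summing over $j$ and using $\sum_js_j^2\le t^2$ finishes the proof. \qed
\end{proof}

We can now prove Theorem~\ref{thm:main}. Pure differential privacy is Lemma~\ref{lem:pure}. Let $\ell:=p_1/p_2$, and let $1<\alpha'\le\alpha$ with $\alpha'<1+1/t$. Taking expectations under $\MG(D_2)$, Lemma~\ref{lem:pure}, Lemma~\ref{lem:gauss} and post-processing give
\[
\E\,\ell^\alpha\le e^{(\alpha-\alpha')\ep_\infty}\,\E\,\ell^{\alpha'}
\le e^{(\alpha-\alpha')\ep_\infty+(\alpha'-1)\gamma_{\alpha'}} .
\]
This is the stated bound. Its two special cases are $\alpha'\downarrow1$ and $\alpha'=\alpha$. \qed

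\section{Proof of Theorem~\ref{thm:lower}}

One pair of datasets serves for all orders. It consists of a tight cluster near a corner of the cube, with or without a record at the opposite corner. We compute its likelihood ratio (Lemma~\ref{lem:pair}), and then treat the orders below the critical one (Lemma~\ref{lem:sub}) and above it (Lemma~\ref{lem:super}).

Put $M:=N-1\ge d+1$ and $\sigma':=\sigma N/M$. For a margin $\omega$ with $\sqrt{2\sigma'}\le\omega\le1$, let $x_0:=-(1-\omega)\one$, and let $D_0$ consist of the records $x_1,\dots,x_M\in[-1,1]^d$ with coordinates
\[
x_{ij}:=-(1-\omega)+\sqrt{2\sigma'}\cos\frac{\pi j(i-\frac12)}{M}.
\]
Since $\sum_{i=1}^M\cos(\pi k(i-\frac12)/M)=0$ for integers $0<k<2M$, the dataset $D_0$ has mean $x_0$ and covariance $\sigma'I$. Let $D_1$ be $D_0$ with $\one$ added. Let $D_2$ be $D_0$ under the unbounded condition, and $D_0$ with $x_0$ added under the bounded condition. By (\ref{eq:update}),
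\[
\mu_1=x_0+\frac{2-\omega}N\one,\quad
\Sigma_1=\sigma I+\frac{M(2-\omega)^2}{N^2}\one\one^\top,\quad
\mu_2=x_0,\quad \Sigma_2=vI,
\]
where $v=\sigma'$ or $v=\sigma$, respectively. So $D_1$ and $D_2$ are neighbors in $\Ds$.

In this section, probabilities and expectations refer to $Z\sim\mathcal N(\mu_2,\Sigma_2)$ and its clipped version $Y$. The vector $\zeta:=(Z-x_0)/\sqrt v$ is standard normal. Let $\xi:=\one^\top\zeta/\sqrt d$, and let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $\one$. Let $L$ be the likelihood ratio of $\mathcal N(\mu_1,\Sigma_1)$ to $\mathcal N(\mu_2,\Sigma_2)$ at $Z$. The likelihood ratio of the clipped outputs is $\ell=\E[L\mid Y]$, and $\beta\ep_\alpha^*\ge\log\E\,\ell^\alpha$ for finite $\alpha$.

\begin{lemma}[Likelihood ratio of the pair]\label{lem:pair}
Put $R:=(2-\omega)\sqrt{d/v}$ and $r:=\sigma/v+MR^2/N^2$. Then
\begin{equation}\label{eq:L}
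\log L=\frac{\xi^2}2-\frac{(\xi-R/N)^2}{2r}-\frac{\log r}2+W,\qquad
-\frac{\|\zeta_\perp\|^2}N\le W\le\frac dN .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa:=\sigma/v\in\{1-1/N,\,1\}$. If $Z$ were drawn from $\mathcal N(\mu_1,\Sigma_1)$, then $\xi$ and $\zeta_\perp$ would be independent with laws $\mathcal N(R/N,r)$ and $\mathcal N(0,\kappa I_{d-1})$. This gives (\ref{eq:L}) with $W=-\frac12(\frac1\kappa-1)\|\zeta_\perp\|^2+\frac{d-1}2\log\frac1\kappa$. The bounds on $W$ follow from $0\le\log\frac1\kappa\le\frac1\kappa-1\le\frac2N$. \qed
\end{proof}

From now on we follow a sequence as in Theorem~\ref{thm:lower} and take $\omega:=\sigma^{1/4}$, which is eventually admissible. Then
\begin{equation}\label{eq:asym}
\tau\to\infty,\quad d=o(\tau),\quad R^2\sim\tau,\quad r-1\sim t,\quad \frac RN=o(t),\quad \frac dN=o(t).
\end{equation}

\begin{lemma}[Below the critical order]\label{lem:sub}
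Statement {\rm(i)} of Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Since $\beta$ is bounded away from $0$ and $\beta t\to a<1$, the sequence $t$ is bounded. By (\ref{eq:G}), $G_\alpha(t)\ge\alpha t^2/(4(1+t))$. So the last term of (\ref{eq:gamma}) divided by $G_\alpha(t)$ is at most
\[
\frac{2\tau(1+t)}{(\tau-1)^2(1-\beta t)}\to0 .
\]
With Theorem~\ref{thm:main}, this proves the upper bounds.

For the lower bound we may pass to a subsequence with $t\to t_0<\infty$. Define
\[
h(u):=\frac1{t_0}\Big((1+t_0)^{-1/2}e^{\frac{t_0u^2}{2(1+t_0)}}-1\Big)\ \ \text{if }t_0>0,\qquad
h(u):=\frac{u^2-1}2\ \ \text{if }t_0=0 .
\]
The variable $h(\xi)$ has mean zero, and its law does not change along the sequence.

\emph{Step 1: before clipping.} Put $U:=(L-1)/t$. By (\ref{eq:L}) and (\ref{eq:asym}),
\[
\frac1t\Big(\log L-\frac{t\xi^2}{2(1+t)}+\frac{\log(1+t)}2\Big)\to0
\]
in probability. Hence $U-h(\xi)\to0$ in probability. We claim that $\E|U-h(\xi)|\to0$. If $t_0>0$, then $L$ and $L_0:=1+t_0h(\xi)$ are non-negative with mean one, so $\E|L-L_0|=2\E(L_0-L)_+$. This tends to zero because $(L_0-L)_+\le L_0$. If $t_0=0$, Lemma~\ref{lem:gauss} at order $2$ gives $\E U^2\le(e^{\gamma_2}-1)/t^2=O(1)$, and the claim follows by uniform integrability.

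\emph{Step 2: after clipping.} Let $\psi$ clip a real number to $[-\omega/\sqrt v,\,\omega/\sqrt v]$. For $\zeta_j$ this interval corresponds to $Z_j\in[-1,-1+2\omega]\subset[-1,1]$. Hence $\hat\xi:=d^{-1/2}\sum_j\psi(\zeta_j)$ is a function of $Y$. The variables $\zeta_j-\psi(\zeta_j)$ are independent and centered, and $\omega/\sqrt v\to\infty$. So, whatever the dimension,
\[
\E(\xi-\hat\xi)^2=\E(\zeta_1-\psi(\zeta_1))^2\to0 .
\]
For any Lipschitz function $\tilde h$, conditional Jensen's inequality gives
\begin{align*}
\E\big|\E[h(\xi)\mid Y]-h(\xi)\big|&\le2\,\E|h(\xi)-\tilde h(\hat\xi)|\\
&\le2\,\E|h(\xi)-\tilde h(\xi)|+o(1).
\end{align*}
Lipschitz functions are dense in $L^1$ of the standard normal law, so the left side tends to zero. With Step 1, the variable $V:=(\ell-1)/t=\E[U\mid Y]$ therefore converges in distribution to $h(\xi)$.

\emph{Step 3: moments.} We use Fatou's lemma for non-negative variables that converge in distribution. Suppose first that $a>0$. If $t_0>0$, then $\alpha\to\alpha_0:=1+a/t_0$, and $\ell^\alpha=(1+tV)^\alpha$ converges in distribution to $L_0^{\alpha_0}$. If $t_0=0$, it converges to $e^{ah(\xi)}$. The means of these limits are
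\[
(1+t_0)^{-a/(2t_0)}(1-a)^{-1/2}\qquad\text{and}\qquad e^{-a/2}(1-a)^{-1/2},
\]
respectively. In each case the mean equals $\lim e^{\beta G_\alpha(t)}$ and exceeds $1$. Thus $\log\E\,\ell^\alpha\ge(1-o(1))\beta G_\alpha(t)$.

Suppose now that $a=0$. Then $t\to0$ and $\alpha t\to0$, and (\ref{eq:G}) gives $G_\alpha(t)\sim\alpha t^2/4$. By Taylor's formula and $\E V=0$,
\[
\frac{\E\,\ell^\alpha-1}{\alpha\beta t^2}=\E\Big[V^2\int_0^1(1-w)(1+twV)^{\alpha-2}\,dw\Big].
\]
The variable in brackets is non-negative and converges in distribution to $h(\xi)^2/2$, whose mean is $1/4$. Since $\alpha\beta t^2\to0$, we obtain $\log\E\,\ell^\alpha\ge(1-o(1))\alpha\beta t^2/4$, as required. \qed
\end{proof}

\begin{lemma}[Above the critical order]\label{lem:super}
Statement {\rm(ii)} of Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Put $A:=\frac{\tau t}{2(1+t)}$, so that $A\sim\frac{\tau^2}{2(N+\tau)}$. We first show that
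\begin{equation}\label{eq:small}
1/\beta,\quad d/N,\quad d\log(1+t)\quad\text{are all }o(A).
\end{equation}
Both $1/\beta$ and $1/(\beta t)$ are bounded, and $d/N\le\min\{1,t\}$. So the first two quantities are $O(\min\{1,t\})=O(A/\tau)$. For the third, use $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$, $d=\sigma\tau/4$ and $t\le4/\sigma$. These give $d\log(1+t)\le\frac\sigma2(1+\log(1+4/\sigma))A$.

\emph{Upper bound.} By (\ref{eq:small}), $\ep_\infty\sim A$, which covers $\alpha=\infty$. For finite $\alpha$, fix $a'\in(0,1)$ and take $\alpha':=1+a'/t$, which is eventually below $\alpha$. Since $c_{\alpha'}\le2$ and $1+t\le\tau$,
\[
(\alpha'-1)\gamma_{\alpha'}\le-\log(1-a')+\frac{(1+t)\tau}{2(\tau-1)^2(1-a')}=O(1).
\]
Hence
\[
\ep_\alpha\le\frac{O(1)}\beta+\Big(1-\frac{a'}{\beta t}\Big)\ep_\infty=\Big(1-\frac{a'}a+o(1)\Big)A .
\]
Letting $a'\uparrow1$ gives $\limsup\ep_\alpha/A\le1-1/a$.

\emph{Lower bound.} Let $S$ be the event $Z\in(1-\sqrt v,1)^d$. This box lies in the interior of the cube, so $\ell=L$ on $S$. In terms of $\zeta$ it is the unit box $(R/\sqrt d-1,\,R/\sqrt d)^d$, and $R/\sqrt d\to\infty$. On $S$ we therefore have, eventually,
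\[
\|\zeta\|\le R,\qquad\|\zeta_\perp\|^2\le d,\qquad\xi\ge R-\sqrt d\ge R/N .
\]
The first inequality gives $\Pr[S]\ge(2\pi)^{-d/2}e^{-R^2/2}=e^{-(1+o(1))\tau/2}$. The other two, with (\ref{eq:L})--(\ref{eq:small}), show that on $S$
\[
\log\ell\ge\Big(1-\frac1r\Big)\frac{(R-\sqrt d)^2}2-\frac{\log r}2-\frac dN=(1-o(1))A .
\]
This proves the lower bound for $\alpha=\infty$. For finite $\alpha$, restrict $\E\,\ell^\alpha$ to $S$ and use $\tau/2=(1+1/t)A$:
\[
\ep_\alpha^*\ge(1-o(1))\frac\alpha\beta A-(1+o(1))\frac{1+1/t}{\beta}A
=\Big(1-\frac1{\beta t}-o(1)\Big)A .
\]
The last step again uses that $1/\beta$ and $1/(\beta t)$ are bounded. Since $\ep_\alpha^*\le\ep_\alpha$, both quantities have the stated asymptotics.

Finally, without clipping one observes $\xi$, and $D_\alpha(\mathcal N(R/N,r)\|\mathcal N(0,1))$ is infinite when $\beta(r-1)>1$. This eventually holds because $\beta(r-1)\to a$. \qed
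\end{proof}

\section{Numerical Evaluations}

We now evaluate Theorem~\ref{thm:main} in the setting used in \cite{miura}.

\subsection{Setting of Numerical Parameters}

We take $d=6$ and $\sigma=0.01$, the values that \cite{miura} derived from the Adult dataset, so $\tau=2400$. Our values are computed with $N=n$ and rounded up. They are valid under both neighboring conditions.

\subsection{Equal Input and Output Sizes}

Table~\ref{tab} compares $n\gamma_4$ with the bounds reported in \cite{miura} for $\MG^n$. Under the unbounded condition the gain is a factor of $3.4$ at $n=10^4$, and it becomes negligible for large $n$. This agrees with Theorem~\ref{thm:lower}(i), which shows that the leading term $\alpha\tau^2/(4n^2)$ common to both bounds is optimal as $\sigma\to0$. Under the bounded condition the gain always exceeds four.

\begin{table}[t]
\caption{Bounds for $d=6$ and $\sigma=0.01$. The first three rows concern $n$ output records at order $4$. The last row concerns one output record at order $\infty$.}\label{tab}
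\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|r|r|r|r}\hline
$n$ & $10^4$ & $10^5$ & $10^6$ & $10^7$\\ \hline\hline
\cite{miura}, unbounded & 3535.17 & 62.5859 & 5.8064 & 0.5764\\
\cite{miura}, bounded & none & 266.7349 & 23.3577 & 2.3071\\
Theorem~\ref{thm:main}, both conditions & {\bf 1046.4} & {\bf 59.57} & {\bf 5.779} & {\bf 0.5762}\\ \hline
$\ep_\infty$, both conditions & 234.2 & 28.33 & 2.894 & 0.290\\ \hline
\end{tabular}
\end{table}

\subsection{Pure Differential Privacy}

For $n=10^7$, the earlier theorem stops before $\alpha=4169$, whereas Theorem~\ref{thm:main} shows that one output record is $0.290$-DP. In the other direction, take $\omega=\sqrt{2\sigma'}$ in Lemma~\ref{lem:pair} and let $Z$ approach $\one$ from inside the cube. Then $\xi\to R$ and $\zeta_\perp\to0$, with $R^2\approx2072.6$, and (\ref{eq:L}) yields
\[
0.214\le\ep^*_\infty\le0.290 .
\]
The pure loss grows linearly in the number of outputs, so finite orders remain the right tool for large releases.

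\subsection{Translation into $(\ep,\delta)$-DP}

We use the same conversion as \cite{miura}, with $\delta=10^{-10}$ and $n$ output records. Under the bounded condition, $\ep$ falls from $31.033$ to $13.46$ for $n=10^6$ (using $\alpha=4$), and from $7.879$ to $4.001$ for $n=10^7$ (using $\alpha=10$).

\section{Related Work}

This section places our results among earlier ones and records the ideas that we borrow.

\subsection{Privacy from the Randomness of Generation}

The mechanism, the class $\Ds$, and the use of Proposition~\ref{prop:gil} with the update (\ref{eq:update}) come from Miura et al.~\cite{miura}. They obtain the bounded case from a weak triangle inequality, which is the source of the factor of four. Inherent privacy has also been studied for samples from generative adversarial networks by Lin et al.~\cite{lin}, and for simple normal synthesizers by Neunhoeffer et al.~\cite{neun}. Pierquin et al.~\cite{pierquin} study amplification when the generator itself is already private. In our setting the parameters carry no noise.

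\subsection{Gaussian Sampling with Data-Dependent Covariance}

Privacy of this kind goes back to Blocki et al.~\cite{blocki}. Alabi et al.~\cite{alabi} analyze it for covariances that are close in relative Frobenius norm. The closest result to our Lemma~\ref{lem:gauss} is the tight RDP curve of Lev et al.~\cite{lev} for centered Gaussian sketches when one row is zeroed out. In a different parametrization, that curve is the function $G_\alpha$. Maciazek~\cite{maciazek} gives RDP bounds for Gaussian process posterior samples. Both of these bounds hold on a finite range of orders.

Zare Moayedi et al.~\cite{zare} design a different sampler, with nearly optimal sample complexity under approximate differential privacy. Their work, like that of Brown et al.~\cite{brown}, controls a change of covariance through the leverage of a record. It also treats the mean and the covariance together by appending a constant coordinate. Lemma~\ref{lem:forms} uses these standard devices in the form (\ref{eq:var}). The entrywise estimate in Lemma~\ref{lem:eigen} slightly refines the known sensitivity of a sample covariance; see, for example,~\cite{slr}. In contrast to these works, we analyze a clipped output, which lets us cover all orders and requires lower bounds that survive clipping.

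\subsection{Gaussian Mechanisms with Bounded Output}

For a fixed noise variance, it is known that restricting the output can improve privacy. Chen and Hale~\cite{chen} obtain pure differential privacy from truncated Gaussians. Lebensold et al.~\cite{lebensold} obtain it for selection with Gaussian noise and bounded queries. Hu et al.~\cite{hu} show that clipping amplifies per-instance privacy, by an analysis of each coordinate separately. In these works the covariance is a public multiple of the identity. Here it is arbitrary and depends on the data, so the problem does not split into coordinates. To our knowledge, neither pure differential privacy of $\MG$ nor its privacy loss beyond the critical order was known.

\section{Conclusion}

We proved that sampling from a fitted normal distribution and clipping to the data range satisfies R\'enyi differential privacy of every order on $\Ds$, including pure differential privacy (Theorem~\ref{thm:main}). The bound improves on those of \cite{miura} throughout their range, and by more than a factor of four under the bounded condition (Corollary~\ref{cor:compare}). It is asymptotically exact on both sides of the critical order $1+1/t$, apart from the factor $c_\alpha$ (Theorem~\ref{thm:lower}). The exact loss for fixed $\sigma$, the behavior at the critical order, and the best constant for $\alpha<2$ under the bounded condition remain open.

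\end{document}
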